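# Why Learn the Whole Trajectory: The Optimal Speed–Quality Trade-off for Posterior Sampling with Flow Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Consistency Trajectory Model (CTM) learns the jumps of the Probability Flow ODE between all pairs of times. A score model learns only infinitesimal jumps, and a Consistency Model (CM) only jumps to time zero. We prove that the additional jumps are more powerful, and we determine by how much. The task is to sample the denoising posterior from $N$ calls to an $L^2$-accurate model, for data of effective dimension $D$. A randomized form of $\gamma$-sampling attains KL error $O(D/N^2)$ for every compactly supported distribution, with an absolute constant and no smoothness assumption. For $N$ up to a fixed power of $D$, no adaptive algorithm does better. In the same range, an algorithm given both the score and the consistency function has worst-case error $\Omega(D)$, the order already attained with one call. For this task, few-step CTM sampling therefore has a speed–quality trade-off that its two special cases cannot reproduce together.

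## 1 Introduction

Diffusion models and their distilled versions expose different parts of one object, the solution map of the Probability Flow (PF) ODE. Score-based models (Song et al., 2021) provide infinitesimal jumps. CM (Song et al., 2023) provides jumps to time zero. CTM (Kim et al., 2024), also called a two-time flow map (Boffi et al., 2024), provides every jump from a time $t$ to a time $s\le t$. The first two models are the edges $s=t$ and $s=0$ of the triangle that CTM learns.

Kim et al. argue that learning this triangle gives a trade-off between quality and the Number of Function Evaluations (NFE), and that it helps controllable generation. The existing theory behind this view compares particular samplers. It leaves open whether a better algorithm could obtain the same benefit from the two edges, and what the best possible trade-off is.

Unconditional generation is poorly suited to these questions, since one exact CM call already produces a perfect sample. We study the basic conditional task instead: given a noisy observation $x_t$, sample $x_s$ from its posterior. This is the transition of the reverse-time SDE, which is used in guidance, search and sequential Monte Carlo. Recent work trains separate stochastic models to perform it (Holderrieth et al., 2026).

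This paper determines the minimax error of this task in the few-step regime, up to absolute constants.

| Available jumps | Minimax error with NFE $N$ | Attained by |
|---|---|---|
| Score and CM together ($s=t$ or $s=0$) | $\Theta(D)$ | one denoising step |
| CTM (all $s\le t$) | $\Theta(D/N^2)$ | balanced $\gamma$-sampling |

The lower bounds cover all adaptive randomized algorithms, with unlimited computation between calls.

## 2 Preliminary

Let $x_0\sim p_{\rm data}$ have compact support in $\mathbb R^d$. The forward process is $x_t=x_0+W_{t^2}$, where $W$ is a Brownian motion, and $p_t$ is the law of $x_t$. The PF ODE
$$\frac{dx_t}{dt}=\frac{x_t-\mathbb E[x_0\mid x_t]}{t}$$
has the same marginals. Following Kim et al., we write its solution map from $t$ to $s$ as
$$G(x,t,s)=\frac st\,x+\Big(1-\frac st\Big)g(x,t,s).$$
Integrating $x_t/t$ shows that, for $s>0$, $g(x,t,s)$ is the average of the denoiser along the trajectory, uniform in inverse time over $[1/t,1/s]$. In particular, $g(\cdot,t,t)$ is the denoiser. The velocity has $L^2$ norm at most $\sqrt d$, so the limit $G(x,t,0)=g(x,t,0)$ exists $p_t$-almost surely and has law $p_{\rm data}$. This limit is the consistency function.

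**Effective Dimension.** We measure the data by
$$d_*=\sup_{t>0}\ t^{-2}\,\mathbb E\big|x_0-\mathbb E[x_0\mid x_t]\big|^2 .$$
This is at most the dimension of any affine subspace containing the data. By the I-MMSE identity (Guo et al., 2005) and the monotonicity of the denoising error, it is also at most twice the Shannon entropy of $x_0$.

**Model Access.** An *$\varepsilon$-accurate oracle* is a function $\hat g$ such that
$$\mathbb E_{x\sim p_t}|\hat g(x,t,s)-g(x,t,s)|^2\le\varepsilon^2\qquad\text{for all }t>0,\ 0\le s\le t .$$
A call evaluates $\hat g$ at any chosen $(x,t,s)$. An *edge call* has $s=t$ or $s=0$.

**Posterior Sampling.** Fix $t>s\ge0$ and let $P$ be the law of $(x_t,x_s)$ under the forward process. An algorithm receives $y\sim p_t$ and returns $\hat x$. If $Q$ is the law of $(y,\hat x)$, then $\mathrm{KL}(Q\|P)$ is the divergence of the algorithm's output from the posterior, averaged over $y$. To accommodate oracle errors we also use
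$$\mathrm{KL}^{1/4}(Q\|P)=\inf\{\mathrm{KL}(Q'\|P):\ D_{TV}(Q',Q)\le 1/4\}\ \le\ \mathrm{KL}(Q\|P).$$
Throughout, $c$, $C$ and the constants in $\lesssim$, $\asymp$ are positive and absolute.

## 3 Posterior Sampling with CTM

### 3.1 Balanced $\gamma$-sampling

The $\gamma$-sampler alternates forward noising with jumps. Suppose step $n$ raises the noise variance from $a_{n-1}$ to $b_n$ and then jumps down to variance $a_n$. With exact jumps, every such schedule has the correct marginals, but the joint law of input and output depends on the schedule. We call the step *balanced* if
$$b_n=\frac{a_{n-1}^2}{a_n},\qquad\text{that is,}\qquad \gamma_n^2:=1-\frac{a_{n-1}}{b_n}=1-\frac{a_n}{a_{n-1}} .$$
On a logarithmic scale, a balanced step goes up by one unit and down by two. We draw the levels $a_n$ by randomly perturbing a fixed grid that does not depend on the data. Algorithm 1 in Appendix B gives the details.

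### 3.2 Convergence for Arbitrary Data

**Theorem 1 (Balanced $\gamma$-sampling).** *Let $t>s\ge0$ and $N\ge4$. With exact jumps, Algorithm 1 makes $N$ calls, its output has law $p_s$, and*
$$\mathrm{KL}(Q\|P)\le C\,d/N^2 .$$
*If $s>0$ and $N\ge4\log_2(t/s)$, then*
$$\mathrm{KL}(Q\|P)\le C\,d_*/N^2,$$
*and using an $\varepsilon$-accurate oracle changes $Q$ by at most $C\varepsilon/s$ in total variation, uniformly in $N$.*

The first bound includes $s=0$, even for singular data. Since the marginals are exact, the chain rule adds the errors over consecutive time intervals. The finite-dimensional distributions of balanced $\gamma$-sampling therefore converge to those of the reverse-time SDE.

The proof reads the sampler backwards. A reversed balanced step consists of a Brownian increment, a small martingale increment, and a multiple of the residual $g(x,t,t)-g(x,t,s)$. Bounding these residuals by the triangle inequality would lose a factor $N$. We show that the injected noise makes them add up like orthogonal vectors.

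## 4 Optimality: What the Triangle and Its Edges Can Do

In this section $t=1$ and $s=1/2$.

**Theorem 2 (Lower bounds).** *Let $N\ge1$, $\varepsilon\in(0,1)$ and $D\ge CN^9\log(2+D/\varepsilon)$. There is a dimension $d\le(D/\varepsilon)^C$ with the following property. For every adaptive randomized algorithm making $N$ calls, there are a finitely supported distribution on $\mathbb R^d$ with $d_*\le D$, an $\varepsilon$-accurate oracle, and a set $E$ of pairs such that $Q(E)\ge0.99$ and*

1. *$P(E)\le\exp(-cD/N^2)$;*
2. *$P(E)\le\exp(-cD)$, if the algorithm makes only edge calls.*

**Corollary 3 (Minimax rates).** *Let $N\ge4$, $\varepsilon\le c$, and let $D$ be as in Theorem 2. Consider the smallest worst-case value of $\mathrm{KL}^{1/4}(Q\|P)$ achievable with $N$ calls, where the worst case is over all dimensions, all data with $d_*\le D$, and all $\varepsilon$-accurate oracles. It is $\Theta(D/N^2)$ for CTM calls and $\Theta(D)$ for edge calls.*

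The KL lower bounds extend to every $s\le1/2$ by data processing, since a Brownian bridge converts a posterior sample at time $s$ into one at time $1/2$.

The hard distribution is a tree whose successive branches are decided at slightly different noise levels. One call can make many decisions, but it gives the right correlation with $y$ only over a short range of levels. This yields part 1. To correct later decisions while keeping earlier ones, an algorithm needs a valid intermediate state. CTM supplies such a state, and the proof of part 2 shows that a few edge calls cannot replace it.

## 5 Conclusion

For posterior sampling, learning the whole trajectory improves the optimal few-step error from $\Theta(D)$ to $\Theta(D/N^2)$, and a suitable $\gamma$-sampler is optimal. A deterministic flow map can thus approximate a stochastic one, but reaching constant total variation error requires polynomially many calls in the worst case.

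The results have two limits. The lower bounds use the freedom of an $L^2$-accurate model to err on atypical inputs, so they do not apply to exact oracles. Also, the rates match only for $N$ up to about $D^{1/9}$. The number of calls needed for constant total variation error lies between $\widetilde\Omega(D^{1/9})$ and $O(D^{1/2})$, and we have not determined its exponent.

## A Related Works

**Multistep Sampling.** Alternating noise with deterministic steps is due to Karras et al. (2022), Xu et al. (2023) and, for two-time jumps, Kim et al. (2024). Lyu et al. (2024), Chen et al. (2025) and Spagnoletti et al. (2026) bound the error in the output marginal of multistep CM sampling. Sabour et al. (2025) show that this sampler can deteriorate with NFE even for Gaussian data. Our results concern the conditional law and all algorithms.

**Stochastic Flow Maps.** Holderrieth et al. (2026), McCallum et al. (2026) and Pan et al. (2026) train models of stochastic transitions. Holderrieth et al. also re-noise a deterministic map once and correct it with importance weights, and they ask for a theoretical comparison of their two designs. Li et al. (2026) show that one deterministic map followed by Gaussian noise cannot represent general SDE transitions exactly. Corollary 3 gives the error of the best $N$-call conversion.

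**Query Complexity.** For score-based samplers, Benton et al. (2024) obtain error $\widetilde O(d/N)$ in the opposite direction of KL, which is consistent with Theorem 2. Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ lower bound for score queries and note that distilled models may fall outside their setting. See also arXiv:2612.27482 and arXiv:2612.31494 on score queries. We borrow from Xun and Price the use of sharp decoding thresholds and of oracles that withhold information at atypical points.

**Proof Techniques.** The one-sided bound in Lemma 5 is standard for heat-flow maps (Mikulincer and Shenfeld, 2023). Lemma 7 is in the spirit of Kipnis and Varadhan (1986). Spreading a displacement over the remaining Brownian time is a familiar device (Altschuler and Chewi, 2023). Our tree is a version of the model of Derrida (1985), and Lemma 8 uses a soft-covering argument (Hayashi, 2006). Lemma 11 is a rotation argument of the kind used by Chewi et al. (2023).

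## B Algorithmic Details

Put $V=t^2$, $w=s^2$, $H=V-w$ and $K=\lceil N/2\rceil$. Define
$$q_n=(1-n^2/K^2)^4\quad(0\le n<K),\qquad q_n=q_{n-1}/2\quad(K\le n\le N),$$
and set $v_n=w+Hq_n$ and $\Delta_n=v_{n-1}-v_n$.

**Algorithm 1 (Balanced $\gamma$-sampling).** The $Z_n$ below are independent standard Gaussian vectors.

1. Draw independent $\theta_1,\dots,\theta_N$ with density $2\theta$ on $[0,1]$. Set $a_0=V$, $a_n=v_n+\theta_n\Delta_n/2$, $b_n=a_{n-1}^2/a_n$ and $X_0=y$.
2. For $n=1,\dots,N$, set $U_n=X_{n-1}+\sqrt{b_n-a_{n-1}}\,Z_n$ and $X_n=G(U_n,\sqrt{b_n},\sqrt{a_n})$.
3. Set $w'=w^2/a_N$ and $x'=G(X_N,\sqrt{a_N},\sqrt{w'})$. Return $\hat x=x'+\sqrt{w-w'}\,Z_{N+1}$.

The last two jumps are executed as the single call $G(U_N,\sqrt{b_N},\sqrt{w'})$.

**Lemma 4 (Grid).** *For all indices in range,*
$$v_{n-1}\le16v_n,\qquad \Delta_{n+1}\asymp\Delta_n\asymp a_{n-1}-a_n,\qquad V-a_n\asymp V-v_n\asymp Hn^2/N^2,$$
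$$\frac{\Delta_n^2}{v_n^2(V-v_n)}\lesssim\frac1{N^2\sqrt{v_nV}} .\tag{1}$$
*For an absolute $C_0$, we have $[a_n,b_n]\subset J_n:=[v_n,v_n+C_0\Delta_n]$, and each point lies in $O(1)$ of the intervals $J_n$. Finally, $a_N-w\asymp\Delta_N\lesssim H/N^4$ and $a_N-w\le V2^{-N/2}$.*

*Proof.* We have $q_{n-1}\le16q_n$. Integrating the derivative of $(1-x^2)^4$ gives $\Delta_n\asymp HnN^{-2}q_n^{3/4}$ for $n<K$. For $n\ge K$ we have $\Delta_n=Hq_n$, and $q_{K-1}\asymp N^{-4}$ with $q_{K-1}<1/2$. These formulas give the first display and the last sentence. They also give $\Delta_j/j\gtrsim\Delta_n/n$ for $j\le n$, and
$$\Delta_n^2/(V-v_n)\lesssim Hq_n^{3/2}/N^2 .$$
Now (1) follows from $Hq_n\le v_n$ and $q_n\le v_n/V$.

Next, $b_n-a_n=(a_{n-1}^2-a_n^2)/a_n\lesssim\Delta_n$. If $J_i$ meets $J_n$ with $i<n$, then $C_0\Delta_n\ge\sum_{j=i+1}^n\Delta_j\gtrsim(n-i)\Delta_n$, so $n-i=O(1)$. ∎

## C Theoretical Supports and Proofs

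### C.1 Proof of Theorem 1

In this subsection, time is the noise variance. Let $\nu_v=p_{\sqrt v}$, let $m_v$ be the denoiser at variance $v$, and let $M(v)\le d_*v$ be its mean squared error. We write $\|\cdot\|_v$ for the $L^2(\nu_v)$ norm, using the Frobenius norm for matrices.

Let $A$ be a bounded random vector and $\xi_a\sim\nu_a$. Put $\xi_v=\xi_a+W_{v-a}$ with $W$ independent of $(A,\xi_a)$, and $F_v(x)=\mathbb E[A\mid\xi_v=x]$. Both $\nu_v$ and $\nu_vF_v$ solve the heat equation, so for $v>a$,
$$\partial_vF_v=\tfrac12\Delta F_v+\nabla\log\nu_v\cdot\nabla F_v,\qquad \frac d{dv}\|F_v\|_v^2=-\|\nabla F_v\|_v^2 .\tag{2}$$
In particular, $M'(v)=\|\nabla m_v\|_v^2$. Compact support makes the spatial derivatives of these functions bounded and gives $\nu_v$ Gaussian tails, which justifies the integrations by parts.

**Lemma 5 (One residual).** *Let $0<a<b$ and let $(x_v)$ follow the PF ODE with $x_b\sim\nu_b$. Let $\bar m(x_b)$ be the average of $m_v(x_v)$ under a fixed probability measure on $[a,b]$. Put $\omega=m_b-\bar m$, $\mu=M(b)-M(a)$ and $\Lambda^2=(b/a)(b-a)\mu$. Then, for every bounded smooth Lipschitz $F:\mathbb R^d\to\mathbb R^d$,*
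$$|\mathbb E_{\nu_b}\langle F,\omega\rangle|\le\tfrac12\Lambda\|\nabla F\|_b,\qquad \|\omega\|_b^2\le\mu+\Lambda\sqrt{M'(b)} .$$

*Proof.* The velocity is $-\frac12\nabla\log\nu_v=(x-m_v)/(2v)$. Since $\nabla m_v$ is the posterior covariance divided by $v$, the Jacobian of the velocity is symmetric and at most $I/(2v)$. Hence the flow $\Phi_{v\to b}$ toward higher noise is $\sqrt{b/v}$-Lipschitz.

By (2), $\frac d{dv}m_v(x_v)=\frac1{2\nu_v}\operatorname{div}(\nu_v\nabla m_v)$ at $x_v$. Integrating by parts,
$$\Big|\frac d{dv}\mathbb E\langle F(x_b),m_v(x_v)\rangle\Big|=\tfrac12\big|\mathbb E_{\nu_v}\langle\nabla(F\circ\Phi_{v\to b}),\nabla m_v\rangle\big|\le\tfrac12\sqrt{b/a}\,\|\nabla F\|_b\sqrt{M'(v)} .$$
Integration in $v$ and Cauchy–Schwarz give the first bound.

Since $\|m_v\|_v^2=\mathbb E|x_0|^2-M(v)$, Jensen's inequality gives $\|\bar m\|_b^2\le\|m_b\|_b^2+\mu$. Now apply the first bound with $F=m_b$ in the identity
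$$\|\omega\|_b^2=\|\bar m\|_b^2-\|m_b\|_b^2+2\,\mathbb E_{\nu_b}\langle m_b,\omega\rangle.\qquad∎$$

Lemma 5 involves gradients at the single time $b$, whereas (2) controls only their time integrals. The random schedule connects the two.

**Lemma 6 (Random levels).** *Conditionally on $a_0,\dots,a_{n-1}$, every function $f\ge0$ satisfies*
$$\mathbb E f(b_n)\le\Big(\frac8{\Delta_n}\,\mathbb E\int_{a_{n-1}}^{b_n}f(v)^2\,dv\Big)^{1/2}.$$

*Proof.* Write $b_n=b(\theta_n)$. Then $b'(\theta)\le-\Delta_n/2$ and $\Pr(b_n>b(\theta))=\theta^2$. Therefore
$$\Big(\int_0^12\theta f(b(\theta))\,d\theta\Big)^2\le4\int_0^1\theta^2f(b(\theta))^2\,d\theta\le\frac8{\Delta_n}\int_{a_{n-1}}^\infty\Pr(b_n>v)f(v)^2\,dv .\qquad∎$$

Given the schedule, $U_n\sim\nu_{b_n}$, $X_n\sim\nu_{a_n}$ and $\hat x\sim p_s$. Define
$$\rho_n=\gamma_n^2\big(m_{b_n}(U_n)-g(U_n,\sqrt{b_n},\sqrt{a_n})\big),\qquad e_n=\frac{\Delta_n^2}{v_n^2}\int_{J_n}M'(v)\,dv .$$
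Lemma 4 and an integration by parts give
$$\sum_n\frac{e_n}{V-v_n}\lesssim\frac1{N^2\sqrt V}\int_0^{CV}\frac{M'(v)}{\sqrt v}\,dv\lesssim\frac{d_*}{N^2}.\tag{3}$$

**Lemma 7 (Sums of residuals).** *Let $\kappa_n$ be a function of $a_0,\dots,a_n$ with $|\kappa_n|\le\bar\kappa_n$, where $\bar\kappa_n$ is deterministic. Then*
$$\mathbb E\Big|\sum_n\kappa_n\rho_n\Big|^2\lesssim\sum_n\bar\kappa_n^2e_n .$$

*Proof.* We have $\gamma_n^2\lesssim\Delta_n/v_n$ and $b_n/a_n\lesssim1$. Lemma 5, together with Lemma 6 for $f=\sqrt{M'}$, gives $\mathbb E|\rho_n|^2\lesssim e_n$.

Realize the $n$-th noising as a Brownian path $(\xi^n_v)_{v\ge a_{n-1}}$ started at $X_{n-1}$, so that $U_n=\xi^n_{b_n}$. Put
$$A_n=\sum_{j\le n}\kappa_j\rho_j,\qquad F^n_v(x)=\mathbb E[A_{n-1}\mid a_0,\dots,a_{n-1},\ \xi^n_v=x],$$
$$\ell_n=\mathbb E\int_{a_{n-1}}^{b_n}\|\nabla F^n_v\|_v^2\,dv .$$
The variable $\theta_n$ is independent of everything that defines $F^n$, and the jump $U_n\mapsto X_n$ is a bijection. Hence
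$$\bar A_n:=\mathbb E[A_n\mid a_0,\dots,a_n,X_n]=F^n_{b_n}(U_n)+\kappa_n\rho_n .$$
By (2),
$$\mathbb E|A_n-\bar A_n|^2=\mathbb E|A_{n-1}-F^n_{b_n}(U_n)|^2\ge\mathbb E|A_{n-1}-\bar A_{n-1}|^2+\ell_n .$$
Summing gives $\sum_n\ell_n\le\mathbb E|A_N|^2$.

On the other hand, Lemmas 5 and 6 give
$$|\mathbb E\,\kappa_n\langle A_{n-1},\rho_n\rangle|=|\mathbb E\,\kappa_n\langle F^n_{b_n}(U_n),\rho_n\rangle|\lesssim\bar\kappa_n\sqrt{e_n\ell_n}.$$
Let $S=\sum_n\bar\kappa_n^2e_n$. Expanding the square yields $\mathbb E|A_N|^2\lesssim S+\sqrt{S\,\mathbb E|A_N|^2}$, which proves the lemma. ∎

***Proof of Theorem 1.***

*Step 1: one reversed step.* Condition on the schedule and read the sampler backwards from $\hat x$ to $y$. This is a Markov process, and each noising segment becomes the reverse-time SDE (Anderson, 1982). Write $a=a_{n-1}$ and $b=b_n$. Integrating this SDE for $\xi^n_v/v$ gives
$$X_{n-1}=\frac ab\,U_n+\int_a^b m_v(\xi^n_v)\,\frac{a\,dv}{v^2}+B^{(n)} .\tag{4}$$
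Here $B^{(n)}$ is the Wiener integral of $a/v$. After a time change, it is a Brownian increment over a time $a-a^2/b=a_{n-1}-a_n$.

Balance means that $a/b=\sqrt{a_n/b_n}=1-\gamma_n^2$. Thus $X_n=(1-\gamma_n^2)U_n+\gamma_n^2g(U_n,\sqrt{b_n},\sqrt{a_n})$, and the terms linear in $U_n$ cancel:
$$X_{n-1}-X_n=B^{(n)}+\rho_n+\zeta_n,\qquad \zeta_n=\int_a^b\big(m_v(\xi^n_v)-m_b(U_n)\big)\frac{a\,dv}{v^2}.$$
The denoiser is a martingale along the reverse-time SDE, and its increment from $b$ to $v$ has second moment $M(b)-M(v)$. So the $\zeta_n$ are martingale differences in the reversed order, and $\mathbb E|\zeta_n|^2\lesssim e_n$.

*Step 2: the final correction.* Put $\tau=a_N-w$. We write $X_N-\hat x=B^{(*)}+R$, where $B^{(*)}$ is a Brownian increment over time $\tau$ that precedes the other reversed segments.

For the first bound of the theorem, take $B^{(*)}$ independent of the sampler. The last jump has $L^2$ length at most $\sqrt d(\sqrt{a_N}-\sqrt{w'})\le\sqrt{d\tau}$, and $w-w'\le\tau$. Hence $\mathbb E|R|^2\lesssim dH/N^4$.

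For the second bound, the condition on $N$ gives $a_N\le2w$. Apply (4) to the last noising, from $w'$ to $w$, and use $w'/w=\sqrt{w'/a_N}=w/a_N$. This gives the decomposition with
$$R=\frac\tau w\,(\bar m_1-\bar m_2),$$
where $\bar m_1$ averages the denoiser along that noising path and $\bar m_2$ averages it along the jump from $X_N$ to $x'$. We have $\mathbb E|\bar m_1-m_{w'}(x')|^2\le M(w)$. Choose $b\in[a_N,2a_N]$ with $M'(b)\le M(2a_N)/a_N$, and extend the trajectory of the jump up to $b$. Two applications of Lemma 5 on $[w',b]$ give $\mathbb E|\bar m_2-m_{w'}(x')|^2\lesssim M(2a_N)$. Hence $\mathbb E|R|^2\lesssim d_*\tau^2/w\lesssim d_*H/N^4$.

*Step 3: entropy.* Concatenate the segments into a Brownian motion $B$ on $[0,H]$. Then
$$y-\hat x=B_H+R+\sum_n(\rho_n+\zeta_n).$$
When reversed segment $n$ begins, the remaining time is $r_n=V-a_n$. At that moment $R$, the $\rho_j$ with $j\ge n$, and the $\zeta_j$ with $j>n$ are known. On this segment define the adapted drift
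$$f=\frac R{r_N}+\sum_{j\ge n}\frac{\rho_j}{r_j}+\sum_{j>n}\frac{\zeta_j}{r_{j-1}} .$$
On segment 1, add the term $(m_v(\xi^1_v)-m_{b_1}(U_1))/V$, whose integral in Brownian time is $\zeta_1$. On the initial segment put $f=0$. Then $y-\hat x=B_H+\int_0^Hf$.

Föllmer's inequality (Lehec, 2013, Proposition 1) states that, for adapted $f$, the law of $B+\int f$ has relative entropy at most $\frac12\mathbb E\int|f|^2$ with respect to Wiener measure. Apply it conditionally on $\hat x$ and the schedule. Under $P$, the second coordinate has law $p_s$, and the difference of the coordinates is an independent $\mathcal N(0,HI)$ vector. By data processing and convexity, $\mathrm{KL}(Q\|P)\le\frac12\mathbb E\int|f|^2$.

Lemma 7 and the orthogonality of the $\zeta_j$ now give
$$\mathrm{KL}(Q\|P)\lesssim\frac{\mathbb E|R|^2}H+\frac{e_1}{\Delta_1}+\sum_n\Delta_n\sum_{j\ge n}\frac{e_j}{(V-v_j)^2}\lesssim\frac{\mathbb E|R|^2}H+\sum_j\frac{e_j}{V-v_j}.$$
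Both KL bounds follow from (3) and Step 2.

*Step 4: oracle error.* Compare the exact and approximate chains $(U_1,\dots,U_N,\hat x)$, given $y$ and the schedule. Their transitions are Gaussian with equal covariances, and the exact chain makes its calls at the exact marginals. The error of call $n$ is multiplied by $O(\Delta_n/v_n)$ and is followed by noise of variance $\gtrsim\Delta_n$. For $n=N$ this uses $a_N\le2w$. By the chain rule, the KL divergence of the exact chain from the approximate one is at most
$$C\varepsilon^2\sum_n\Delta_n/v_n^2\lesssim\varepsilon^2/w .$$
Pinsker's inequality completes the proof. ∎

### C.2 Proof of Theorem 2

**Parameters.** Set
$$L=100N,\qquad k=\frac D{2L},\qquad \eta=\frac{c_0}{L^4},\qquad \delta=(\varepsilon/k)^{C_1},\qquad d=L\lceil\delta^{-3}\rceil .$$
We first choose $c_0$ small, then $C_1$ large, and then the constant in the theorem so large that $k\ge2$ and $k\eta^2\ge\log(1/\delta)\ge1$.

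A quantity is *negligible* if it is at most $(k/\varepsilon)^C\delta^c$, with $C,c$ independent of $C_1$. Examples are $e^{-ck\eta^2}$ and $d^{-1/2}$. Taking $C_1$ large makes each negligible quantity below smaller than any required fixed power of $\varepsilon/k$. Note that $L\le k$ and $1/\eta\le k$.

**The Distribution.** Put $\lambda_j=1.1+j/(5L)\le1.3$ for $1\le j\le L$. Take a rooted tree of depth $L$ in which every node of depth $j-1$ has $n_j=\lceil e^{\lambda_j^2k/2}\rceil$ children. It has at most $e^{Lk}$ nodes. We write $|u|$ for the depth of a node.

Split $\mathbb R^d$ into $L$ equal coordinate blocks. To each non-root node $u$ assign a vector $c_u$ in block $|u|$, so that
$$|c_u|^2=k,\qquad|\langle c_u,c_{u'}\rangle|\le\delta\quad(u\ne u').$$
Independent uniform points on the spheres have this property with positive probability, by a union bound. The data point is $X=\sum_jc_{u_j}$ for a uniform root-to-leaf path $u_0,\dots,u_L$, which we call the true path. The entropy bound gives $d_*\le2Lk=D$.

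At noise level $1/\lambda$, use the coordinate $z=\lambda x=\lambda X+Z$, with $Z$ standard Gaussian. Define the overlap $o_u(z)=\langle z,c_u\rangle/k$. Let $\pi_u$ be the posterior probability that the true path visits $u$. The denoiser is $m=\sum_u\pi_uc_u$, and the PF ODE becomes $dz/d\lambda=m$.

**Lemma 8 (Thresholds).** *The following quantities are negligible, uniformly in $j$ and $\lambda$.*

1. *$\Pr(|o_{u_j}(z)-\lambda|>\eta)$, which equals $\mathbb E\sum_{|u|=j}\pi_u\mathbf 1\{|o_u(z)-\lambda|>\eta\}$.*
2. *$\mathbb E\sum_{|u|=j}\pi_u^2$, when $\lambda\le\lambda_j-\eta$.*
3. *$\mathbb E(1-\pi_{u_j})$, when $\lambda\ge\lambda_j+\eta$.*
4. *$D_{TV}(p_1,\mathcal N(0,I))$.*

*Proof.* Part 1 holds because $o_{u_j}(z)\sim\mathcal N(\lambda,1/k)$.

For part 2, let $i\ge j$ and condition on $u_{i-1}$. Relative to the standard Gaussian, block $i$ of $z$ has density
$$\frac1{n_i}\sum_{u\text{ child of }u_{i-1}}\exp\big(\lambda\langle z,c_u\rangle-\lambda^2k/2\big).$$
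Put $\xi=\langle Z,c_{u_i}\rangle\sim\mathcal N(0,k)$. The true child contributes
$$T_i=n_i^{-1}e^{\lambda\xi+\lambda^2k/2}\le e^{2|\xi|-\eta k/2}.$$
Given $u_i$ and $\xi$, each other exponential has mean at most $e^{2\delta(1+|\xi|/k)}$. By Jensen's inequality, the KL divergence of this block from the standard Gaussian is at most $4\delta+\mathbb E\log(1+T_i)$, which is negligible.

By the chain rule and convexity, the same holds for blocks $i,\dots,L$ jointly, given $u_{i-1}$. The case $i=1$, $\lambda=1$ proves part 4. Let $\mathcal L_i$ be the corresponding density ratio evaluated at $z$, with $\mathcal L_{L+1}=1$. By Pinsker's inequality, $\mathcal L_j,\mathcal L_{j+1}\in[1/2,2]$ except with negligible probability. The posterior probability of the true $u_j$ given $(u_{j-1},z)$ is $T_j\mathcal L_{j+1}/\mathcal L_j$, so its expectation is negligible. By Jensen's inequality this expectation bounds $\mathbb E\sum_{|u|=j}\pi_u^2$.

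For part 3, decode from the root by always choosing the child of largest overlap. At a depth $i\le j$, except with negligible probability, the true child has overlap at least $\lambda-\eta/3$. By a union bound, its siblings have overlap at most $\lambda_i+\eta/3+\lambda\delta/k$, which is smaller, except with probability $2e^{-\eta k/3}$. Finally, $\mathbb E(1-\pi_{u_j})$ is at most twice the error probability of any decoder. ∎

**Lemma 9 (Paths).** *Let $\Gamma$ be a standard Gaussian $d\times n$ matrix with $n\le L$, and put $\phi_u=\Gamma^\top c_u/k$. Fix a node of depth $\ell$. With probability at least $1-\delta$, every path $u_{\ell+1},\dots,u_j$ descending from it satisfies*
$$\sum_{i=\ell+1}^j|\phi_{u_i}|^2\le\sum_{i=\ell+1}^j\lambda_i^2+CL\sqrt n\,\eta .$$

*Proof.* For one path, $(\sqrt k\,\phi_{u_i})_i$ is a standard Gaussian vector of dimension at most $nL$. Its norm exceeds $\sqrt{nL}+x$ with probability at most $e^{-x^2/2}$. Take $x^2=k\sum_i\lambda_i^2+2\log(L2^L/\delta)$ and apply a union bound over $j$ and the paths. The stated bound follows from $k\eta^2\ge\log(1/\delta)$. ∎

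**The Oracle.** For a call at a point $x$ and noise level $1/\lambda$, put $\bar\lambda=\min(\lambda,2)$ and $\bar z=\bar\lambda x$. Call $\bar z$ *regular* if
$$|\bar z|\le(1+\eta)\sqrt d\qquad\text{and}\qquad|o_u(\bar z)|\le L\ \text{ for all }u .$$
For $x\sim p_{1/\lambda}$, Gaussian tail bounds show that regularity fails with probability at most $2e^{-Lk}$.

Let $\eta_1=C_2L\eta$ for a large absolute $C_2$. A node is *admissible* for the call if it and all its non-root ancestors $u$ satisfy
$$\big|o_u(\bar z)-\max(\bar\lambda,\lambda_{|u|})\big|\le\eta_1 .\tag{5}$$

**Lemma 10 (A sparse accurate oracle).** *Let $r=\lceil4Lk/\varepsilon^2\rceil$. There is an $\varepsilon$-accurate oracle with these properties.*

1. *It returns $0$ unless $\bar z$ is regular.*
2. *Every answer is a linear combination of at most $Lr$ vectors $c_u$ with $u$ admissible.*
3. *For an edge call, this combination has coefficient $1$ on a path from the root to some depth $\ell\ge0$, and all its other nodes have depth $\ell+1$.*

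*Proof.* At a regular point, return a nearest vector to $g$ among those of the permitted form, and fix one such representation of it. On the null set where $g$ is undefined, return $0$. Since $0$ is permitted, the error never exceeds $\sqrt{Lk}$, so events of negligible probability may be ignored.

Let $x\sim p_{1/\lambda}$ and $z=\lambda x$. Call a node *high* if it and all its non-root ancestors $u$ satisfy $o_u(z)\ge\max(\lambda,\lambda_{|u|})-3\eta$.

*High nodes are admissible, except with negligible probability.* The lower bound in (5) is immediate. For the upper bound, write $\bar z=\bar\lambda X+\sigma Z$ with $\sigma\le1$. Nodes on the true path have overlap at most $\bar\lambda+\eta$ with $\bar z$.

After a high path leaves the true path, its nodes satisfy $o_u(\bar z)=\sigma\phi_u\pm2\delta$, where $\phi_u=\langle Z,c_u\rangle/k$. Thus $\phi_u\ge\lambda_{|u|}-4\eta$ for each of them. Apply Lemma 9 with $n=1$ at every node of the true path. Subtracting the lower bounds for the other terms gives $\phi_u\le\lambda_{|u|}+CL\eta$, as required.

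*The true answer is close to a combination of high nodes.* Let $\mathcal C_j$ be the convex hull of $0$ and the vectors $c_u$ with $u$ high and $|u|=j$. Follow the trajectory $z(\lambda')$, $\lambda'\ge\lambda$, starting from $z$. Lemma 8 applies at each $\lambda'$ because the flow preserves marginals. We claim that block $j$ of the denoiser at $\lambda'$ has negligible expected distance from $\mathcal C_j$, uniformly in $\lambda'$.

If $\lambda'\le\lambda_j-\eta$, the squared norm of this block is at most $k\sum_{|u|=j}\pi_u^2+\delta$, and Lemma 8(2) proves the claim. Otherwise, use
$$\frac d{d\lambda'}o_u(z(\lambda'))=\frac{\langle m,c_u\rangle}k\le\min(1,\pi_u+\delta).$$
For $i\le j$, put $\lambda_i^-=\max(\lambda,\lambda_i-\eta)\le\lambda'$. By Lemma 8(2) and Markov's inequality, $\int_\lambda^{\lambda_i^-}(\max_{|u|=i}\pi_u+\delta)\le\eta$ for all $i$, except with negligible probability. On this event every node of depth $i\le j$ satisfies
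$$o_u(z)\ge o_u(z(\lambda'))-(\lambda'-\lambda_i^-)-\eta .$$
So a node of depth $j$ is high whenever all nodes on its path have overlap at least $\lambda'-\eta$ with $z(\lambda')$. By Lemma 8(1), the remaining nodes have negligible expected posterior weight. This proves the claim.

Since $g$ averages the denoiser, convexity shows that block $j$ of $g$ has negligible mean squared distance from $\mathcal C_j$. Bounded convergence covers jumps to time zero. Every point of $\mathcal C_j$ is within $\sqrt{k/r}$ of an average of $r$ of its generators, by Maurey's argument of sampling them independently. Doing this in every block adds an error of at most $\sqrt{Lk/r}\le\varepsilon/2$. This proves accuracy away from the edges.

*Edges.* For a jump to time zero, $g$ is almost surely a data point. Its last block is at distance at least $(k-\delta)/\sqrt k$ from $\mathcal C_L$ unless its leaf is high. Hence $g$ itself is permitted, except with negligible probability.

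For the denoiser, let $\ell$ be the largest depth with $\lambda_\ell+\eta\le\lambda$, or $0$ if there is none. By Lemma 8, the first $\ell$ blocks are negligibly far from those of the true path, and these true nodes are high. The blocks beyond $\ell+1$ are negligible because $\lambda_{j+1}-\lambda_j>2\eta$. Approximate block $\ell+1$ as above. ∎

We now rotate the instance by a uniformly random orthogonal matrix $O$. The data become $OX$, and the oracle becomes $x\mapsto O\hat g(O^\top x,\cdot,\cdot)$. By Lemma 8(4), at a negligible cost in total variation we may give the algorithm an input $y\sim\mathcal N(0,I)$ independent of $O$. Let $x^1,\dots,x^N$ be its query points, $OA_1,\dots,OA_N$ the answers, and $x^{N+1}$ its output.

**Lemma 11 (Reduction to spans).** *On an extended probability space there are independent standard Gaussian vectors $\Gamma_0=O^\top y,\Gamma_1,\dots,\Gamma_{N+1}$ such that*
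$$O^\top x^i\in\operatorname{span}(\Gamma_0,\dots,\Gamma_i,A_1,\dots,A_{i-1})\qquad(1\le i\le N+1).$$

*Proof.* Before step $i$, reveal the algorithm's random choices, the earlier $\Gamma_l$ and $A_l$, and the restriction of $O$ to their span $\mathcal V$. By induction, $O$ is conditionally uniform among orthogonal maps with this restriction, and $x^i$ is determined.

Choose a unit vector $e\perp O\mathcal V$ with $x^i\in O\mathcal V+\mathbb Re$. Then $O^\top e$ is uniform on the unit sphere of $\mathcal V^\perp$. Multiply it by an independent chi variable with $\dim\mathcal V^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal V$. The result $\Gamma_i$ is standard Gaussian, is independent of the past, and gives the required inclusion.

Now $O^\top x^i$ and $A_i$ are determined. Revealing $OA_i$ preserves the conditional uniformity of $O$, which completes the induction. ∎

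***Proof of Theorem 2.*** Let $\Gamma$ have columns $\Gamma_0,\dots,\Gamma_{N+1}$, and put $\phi_u=\Gamma^\top c_u/k$. Except with negligible probability, the smallest singular value of $\Gamma$ is at least $(1-\eta)\sqrt d$ and Lemma 9 holds at the root. In particular, $|\phi_u|\le\sqrt{2L}$ for all $u$. On this event the analysis of the algorithm is deterministic.

*Step 1: the nodes that an algorithm can find.* Let $S_i$ consist of the nodes used in $A_1,\dots,A_i$ and their non-root ancestors. Then $|S_N|\le NL^2r$. Let $\bar z_i$ be the normalized query $O^\top x^i$, with $\bar z_{N+1}=2O^\top x^{N+1}$. By Lemma 11,
$$\bar z_i=\Gamma\alpha_i+\sum_{u\in S_{i-1}}\beta_{i,u}c_u,$$
where $(\beta_{i,u})_u$ is a linear combination of the coefficient vectors of the earlier answers. We set $\beta_{i,u}=0$ outside $S_{i-1}$.

Suppose $\bar z_i$ is regular. Taking overlaps, and using that $\delta|S_N|$ is negligible, gives $\max_u|\beta_{i,u}|\le2L(1+|\alpha_i|)$. So the second sum has norm at most $\eta\sqrt d\,(1+|\alpha_i|)$. The norm condition in regularity then gives
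$$|\alpha_i|\le1+5\eta,\qquad o_u(\bar z_i)=\langle\alpha_i,\phi_u\rangle+\beta_{i,u}\pm\eta\quad\text{for all }u.\tag{6}$$

For $u\in S_N$, let $i(u)$ be the first $i$ with $u\in S_i$. That call is regular, $u$ is admissible for it, and $\beta_{i(u),u}=0$. By (5) and (6),
$$\langle\alpha_{i(u)},\phi_u\rangle\ge\lambda_{|u|}-2\eta_1,\qquad|\phi_u|^2\ge\lambda_{|u|}^2-C\eta_1 .\tag{7}$$
The ancestors of $u$ also satisfy (7), so Lemma 9 gives $|\phi_u|^2\le\lambda_{|u|}^2+CL\eta_1$. Expanding the square, we obtain
$$\big|\phi_u-\lambda_{|u|}\alpha_{i(u)}\big|\le\vartheta:=C\sqrt{L\eta_1}\qquad(u\in S_N).\tag{8}$$
Here $L\vartheta=O(\sqrt{c_0})$ is as small a constant as we wish.

*Step 2: a test.* Let $h\in[1/L,1/100]$. Call a pair $(y,x)$ *plausible* if $2O^\top x$ is regular and some root-to-leaf path satisfies
$$o_{u_j}(2O^\top x)\ge1.9,\qquad|o_{u_j}(O^\top y)-1|\le h\tag{9}$$
at $0.99L$ or more depths. Let $E$ be the set of pairs that are not plausible.

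Under $P$, the true path violates (9) independently at different depths, each time with probability at most $3e^{-h^2k/2}$. Hence
$$P(E)\le2e^{-Lk}+2^L\big(3e^{-h^2k/2}\big)^{L/100}\le e^{-ch^2D}.\tag{10}$$

Suppose the algorithm's pair is plausible, with path $u_1,\dots,u_L$. Let $\ell$ be the number of its nodes in $S_N$; they form an initial segment. At a depth $j>\ell$ satisfying (9), equation (6) gives $|\phi_{u_j}|^2\ge3.5$. By Lemma 9 and (7),
$$3.5\,(L-\ell-0.01L)\le\sum_{j>\ell}|\phi_{u_j}|^2\le1.69\,(L-\ell)+1 .$$
Thus $\ell\ge0.97L$, and the set $\mathcal J$ of depths $j\le\ell$ satisfying (9) has at least $0.96L$ elements.

Write $i_j=i(u_j)$, which is nondecreasing in $j$. Let $\alpha_{i,0}$ be the coefficient of $\Gamma_0$ in $\alpha_i$. The corresponding coordinate of $\phi_u$ is $o_u(O^\top y)$. Since $\vartheta\le h$, (8) and (9) give
$$|\lambda_j\,\alpha_{i_j,0}-1|\le2h,\qquad\text{and hence}\qquad\alpha_{i_j,0}>0.75\qquad(j\in\mathcal J).\tag{11}$$

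*Step 3: arbitrary calls.* Take $h=1/(100N)$. For each $i$, the values $\lambda_j$ with $j\in\mathcal J$ and $i_j=i$ lie in an interval of length less than $6h$, by (11). There are at most $30hL+1$ of them. Therefore $|\mathcal J|\le0.3L+N<0.96L$, a contradiction.

*Step 4: edge calls.* Take $h=1/100$. By Lemma 10(3), the coefficient of $c_{u_j}$ in any one answer changes at most three times as $j$ increases. We can therefore choose $j\le L/4$ such that:

- $j\in\mathcal J$ and $i_j=i_{j+1}$;
- every answer has equal coefficients at $u_j$ and $u_{j+1}$;
- no call has $\bar\lambda\in(\lambda_j,\lambda_{j+1})$.

Indeed, these conditions exclude at most $0.04L+5N<L/4$ depths. Choose also $j'\in\mathcal J$ with $j'\ge3L/4$, and put $i=i_j$ and $i'=i_{j'}$.

The node $u_{j'}$ is admissible for call $i'$, so its ancestors $u_j$ and $u_{j+1}$ satisfy (5) for that call. Consequently, for some $\chi\in\{0,1\}$,
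$$o_{u_{j+1}}(\bar z_{i'})-o_{u_j}(\bar z_{i'})=\frac\chi{5L}\pm2\eta_1 .$$
On the other hand, $\beta_{i',u_j}=\beta_{i',u_{j+1}}$. By (6) and (8), the same difference equals $\langle\alpha_{i'},\alpha_i\rangle/(5L)\pm C\vartheta$. Therefore
$$\langle\alpha_{i'},\alpha_i\rangle=\chi\pm CL\vartheta .$$
Both vectors have norm at most $1+5\eta$ and a $\Gamma_0$-coefficient above $0.75$. Their inner product is thus at least $2(0.75)^2-(1+5\eta)^2>0.1$. For small $c_0$ this forces $\chi=1$ and $|\alpha_i-\alpha_{i'}|\le0.01$. However, (11) gives
$$\alpha_{i,0}-\alpha_{i',0}\ge\frac{0.98}{1.15}-\frac{1.02}{1.25}>0.03,$$
a contradiction.

In both cases, the algorithm's pair lies in $E$ except with negligible probability, averaged over $O$. Some fixed $O$ therefore gives $Q(E)\ge0.99$. Inequality (10), with the respective value of $h$, proves parts 1 and 2. ∎

### C.3 Proof of Corollary 3

Let $E$ be the set from Theorem 2. Any $Q'$ within total variation $1/4$ of $Q$ has $Q'(E)\ge0.74$. Data processing gives
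$$\mathrm{KL}(Q'\|P)\ge0.74\log\frac1{P(E)}-\log2,$$
which proves both lower bounds. Theorem 1 with $t/s=2$ gives the upper bound for CTM calls.

For edge calls, the law of $x_{1/2}$ given $x_0$ and $x_1=y$ is $\mathcal N(\frac14y+\frac34x_0,\frac3{16}I)$. Use one call to sample this Gaussian with $x_0$ replaced by $\hat g(y,1,1)$. By convexity of KL in its second argument,
$$\mathrm{KL}(Q\|P)\le\tfrac32\,\mathbb E|\hat g(y,1,1)-x_0|^2\le\tfrac32(D+\varepsilon^2).\qquad∎$$
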